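# Secure Databases: Compromise by Cancelling Pairs

Claude

*Autonomous unpublished manuscript*

Dobkin, Jones, and Lipton showed that, for odd k, a database of at least k + 2 distinct numbers can be compromised by 3(k + 1)/2 + 2 adaptively chosen queries, each for the median of k elements. We give a simpler proof, which repeats a single cancellation step and needs only 3(k + 1)/2 queries. We also prove their worst-case lower bound for sum queries of limited overlap without linear algebra.

Key Words and Phrases: database security, compromise, median, query complexity

## 1. INTRODUCTION

A statistical database is meant to describe groups while concealing individuals. Yet answers that are harmless one at a time may together expose a record. Dobkin, Jones, and Lipton [4] asked how many queries this takes. The theorem they introduce as their main result [4, Theorem 3] concerns medians. For odd k, it says that 3(k + 1)/2 + 2 medians of k-element sets suffice to expose an element of any database of at least k + 2 distinct numbers. Our purpose is to prove this more simply. A small case shows the method.

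*Example.* Five employees A, B, C, D, E have different salaries, and a user may ask for the median salary of any three. He seats them in a circle and leaves out each pair of neighbors in turn. This gives the first five lines of Table I.

**Table I**

| Pair left out | Median of the other three |
|---|---|
| A, B | 30,000 |
| B, C | 20,000 |
| C, D | 20,000 |
| D, E | 40,000 |
| E, A | 40,000 |
| E, C | 30,000 |

The median of these five answers is 30,000. It belongs to the pair A, B, so he removes that pair from the circle. Now E and C are neighbors, and one more query gives the last line. The three pairs on the smaller circle have answers 20,000, 40,000, and 30,000. Their median belongs to E, C, so he removes that pair too. Only D remains, and Section 4 shows that D must earn 30,000.

The proof in [4] has three different stages. The first splits k + 1 elements into an upper and a lower half. The second locates one more element relative to this split, by a case analysis followed by a reduction by symmetry. The third builds a new family of queries and identifies an element from the multiplicities of the answers. The claims behind the first and third stages are left to the reader. Our proof has one step, justified by one count, and that count supplies both the value and the position of the exposed element.

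Cancelling opposite pairs is an old idea, which we take from the majority vote algorithm of Boyer and Moore [1]. Gerbner et al. [5, Observation 9] use it to find a median under a different kind of query. What we add is the circle, on which the median of the answers points to a pair that may be cancelled.

Median queries are studied further in [2, 7], and databases that may answer them falsely in [3]. We have not been able to consult [2, 7], which as we recall obtain bounds sublinear in k for larger databases. By the remark in Section 4, no such bound holds at n = k + 2. The only earlier proof we know for the whole range n ≥ k + 2 is that of [4]. Johnson and Mészáros [6] treat the complementary model, in which a query names the element of a given rank but hides its value.

Section 3 treats the lower bound for averages [4, Theorem 1], which Reiss [8] studies further. There we keep the overlap count of [4] and remove only the linear algebra around it. Sections 3 and 4 are independent, and neither relies on any cited result.

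## 2. BASIC CONCEPTS

We work in the model of [4].

*Definition.* A *database* is a list of numbers x₁, …, xₙ. A *query* names k positions and receives a statistic of the numbers stored there. The user may choose each query after seeing the earlier answers.

*Definition.* A sequence of queries *compromises* a database if some element not known in advance has the same value in every admissible database consistent with the answers and with the user's prior knowledge.

Queries are counted in the worst case over admissible databases. Suppose a deterministic procedure names a position and its correct value on every such database. Then it achieves compromise, since two databases that give it the same answers lead it to the same output.

## 3. A PARTICULAR MODEL: AVERAGES

Here the elements are natural numbers, and a query returns the sum, or equivalently the average, of k of them. Any two queries share at most r ≥ 1 positions, and l elements are known in advance, where 0 ≤ l < k − 1. Let S(n, k, r, l) be the least number of queries that guarantees compromise, or ∞ if there is none.

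**THEOREM 1** [4]. S(n, k, r, l) ≥ 1 + (k − (l + 1))/r.

PROOF. Take a database whose elements are all at least 2. Suppose the user asks t queries, where t is below the stated bound. This means that

$$(t-1)r + l + 1 < k.$$

Let x be any unknown element. In each query, at most (t − 1)r elements are shared with other queries, at most l are known, and at most one is x. So each query has an element of none of these kinds. Add 1 to x, and in each query containing x subtract 1 from one such element. No answer and no known element has changed, so x is not determined. □

If the elements range over all integers or all reals, the same argument applies to every database.

## 4. A PARTICULAR MODEL: MEDIANS

Here the elements are distinct and none is known in advance. The number k is odd, and a query returns the value of the median of k elements, without its position. Overlap is unrestricted. Let M(n, k) be the least number of queries that guarantees compromise. The following is [4, Theorem 3] with the bound lowered by two.

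**THEOREM 2.** *For distinct elements, odd k, and n ≥ k + 2, we have* M(n, k) ≤ 3(k + 1)/2.

PROOF. Put p = (k + 1)/2. Let X consist of the first k + 2 = 2p + 1 elements, and let m be their median, as yet unknown to the user. The *label* of a pair {x, y} in X is the median of X − {x, y}, and it costs one query. Among those 2p − 1 elements the median is both the pth largest and the pth smallest. Hence:

1. If x, y ≤ m, all p elements above m remain, and the label is above m.
2. If x, y ≥ m, all p elements below m remain, and the label is below m.
3. Otherwise m lies strictly between x and y, and the label is m.

The user arranges the positions of X in a circle and obtains the labels of the 2p + 1 pairs of neighbors. He then repeats the following step until one position is left.

> Remove from the circle a pair of neighbors whose label is the median of the labels now on the circle. If more than one position remains, close the gap and obtain the label of the new pair of neighbors.

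Labels are always computed in the original set X.

Suppose that the circle holds m, together with q elements below m and q above, where q ≥ 1. This is so at the start, with q = p. Of the q + 1 elements that are at most m, at least one is followed clockwise by an element above m. So at most q pairs of neighbors are of type 1, and at most q labels are above m. In the same way, at most q labels are below m. There are 2q + 1 labels, so **the median of the labels is m**.

The pair removed is therefore of type 3, and the supposition holds again with q − 1 in place of q. After p steps the one remaining position holds m, whose value the user has read off as the median label. He has asked (2p + 1) + (p − 1) = 3p queries. □

*Remark.* Linearly many queries are necessary when n = k + 2: for odd k ≥ 3 we have M(k + 2, k) ≥ p. To see this, use the values 1, …, 2p + 1, so that m = p + 1, and let the user ask at most p − 1 queries. Each query leaves out two positions. When a position is first left out, assign it an unused value other than m. This determines every answer. At the end at least three positions have never been left out. Give them the remaining values, which include m.

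Exchanging m with another of these remaining values changes no answer. Nor does exchanging two values on the same side of m, because the labels of types 1, 2, and 3 are always m + 1, m − 1, and m. Since p ≥ 2, every position is altered by one of these exchanges, so no element is determined.

## 5. CONCLUSIONS

The median theorem of [4] follows from one fact: when neighboring pairs are left out in turn around a circle of k + 2 distinct numbers, the median of the answers is the median of the numbers. This remains true as opposite pairs are cancelled, so the user can expose the median of any k + 2 records he chooses.

We have aimed at a short proof and have not tried to minimize the number of queries. Our queries also overlap in all but one or two positions, and the argument needs the median value to occur only once. It would be interesting to know whether cancellation is of use when overlap is restricted, or what it reveals when the median value is repeated.
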